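# Hardness of Quantum Phase Recognition via Greedy Testing Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicting the order parameter of a ground state from examples is a basic task in machine learning for many-body physics. Wu, Wu, Wang and Yuan stated that, for classically generated training data, there is a testing set of polynomial size on which no efficient classical learner predicts 8/9 of the labels. They assume a sampling conjecture and that the polynomial hierarchy does not collapse. In this paper, we give a one-page proof that needs only the second assumption. Each testing point is chosen to be hard for the runs of the learners that have done well so far. A single sequence of testing sets then makes the success probability of every learner exponentially small. We also give a short, independent proof of their risk bound for the quantum kernel method.

## 1 Introduction

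Ground states of many-body Hamiltonians are expensive to compute, so it is attractive to predict their properties from solved examples. Huang et al. [2] showed that classical learners can do this within a gapped phase. Later works gave limitations under assumptions on the classical hardness of quantum computation [3, 4].

Wu, Wu, Wang and Yuan [1] studied Quantum Phase Recognition with a Linear order parameter Observable (LO-QPR). Their main theorem [1, Theorem 1] concerns $N=\mathrm{poly}(n)$ classically generated training examples for a suitable family of $n$-qubit Hamiltonians. It provides a testing set of size $M=\mathrm{poly}(N)$ on which no efficient classical learner predicts $8/9$ of the labels to error $1/\mathrm{poly}(n)$. The argument starts from a conjecture on quantum circuit sampling and the non-collapse of the polynomial hierarchy (PH). It proceeds through approximate counting, truncated path integrals and multivariate polynomial fitting. This raises two questions: (1) is the sampling conjecture needed? and (2) does the passage from one hard instance to a hard testing set need any algebraic structure?

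In this paper, we answer both in the negative. An Ising model supplies the worst-case hardness. A greedy choice of points then turns *any* worst-case hard family into a hard testing set. Its analysis is one inequality: if $s_t$ counts the correct answers among the first $t$, the next point can be chosen so that
$$\mathbb E\,2^{s_t}\le \tfrac53\,\mathbb E\,2^{s_{t-1}}.$$
Since $5/3<2^{8/9}$, the theorem follows. The ideas come from classical complexity theory, most directly from the anti-checkers of Lipton and Young [5]; see Appendix A.

Sec. 2 fixes the tasks, and Sec. 3 states the hardness theorem. Sec. 4 treats the second result of [1], on quantum kernels, and is independent of the rest. Sec. 5 discusses scope and Sec. 6 concludes. The proofs are in Appendix B, where B.1–B.3 contain the whole proof of the main theorem.

## 2 Preliminaries

A *family* consists of the following data for each $n\ge2$.

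- A set $\mathcal X_n\subseteq\{0,1\}^{\ell}$ of external parameters, with $\ell=\mathrm{poly}(n)$.
- For each $x\in\mathcal X_n$, a Hamiltonian $H(x)$ with a unique ground state $|\psi(x)\rangle$. It is a combination of $\mathrm{poly}(n)$ Pauli operators on $n$ qubits, with coefficients specified by $x$.
- An observable $\mathcal M$ with $\|\mathcal M\|\le 2^{\mathrm{poly}(n)}$, and a tolerance $\epsilon\ge1/\mathrm{poly}(n)$.

The *label* of $x$ is $y(x)=\langle\psi(x)|\mathcal M|\psi(x)\rangle$. A *model* is a Boolean circuit $h$ that maps $x$ to a number written in binary. It is *right at* $x$ if $|h(x)-y(x)|\le\epsilon$.

**Task 1** (Ground state Linear Property, GLP [1]). *Given $x\in\mathcal X_n$, output $y(x)$ to within $\epsilon$.*

We call a family *hard* if no sequence of polynomial-size models solves Task 1 on all inputs.

**Task 2** (LO-QPR on a testing set [1]). *After training on $\mathcal S=\{(a_i,b_i)\}_{i=1}^N$, predict the labels of $\mathcal T=\{(x_t,y(x_t))\}_{t=1}^M$ to within $\epsilon$.*

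Here $\mathcal S$ is given for each $n$ and has $\mathrm{poly}(n)$ bits. A *classical learner* is a probabilistic polynomial-time machine that reads $1^n$ and $\mathcal S$, and then answers $x_1,\dots,x_M$ one at a time. This includes the learners of [1], which train a hypothesis and then evaluate it.

We use only two properties of learners. There are countably many of them. Moreover, once $\mathcal S$, the coins and $x_1,\dots,x_{t-1}$ are fixed, the $t$-th answer is computed from $x_t$ by a model $h_t$ of polynomial size.

The proofs in Appendix B rely on three textbook facts.

- Deciding whether a graph has an independent set of a given size is NP-complete [8].
- If $\mathrm{NP}\subseteq\mathrm{P/poly}$, then PH collapses to its second level [9].
- If changing one of $r$ independent arguments changes $F$ by at most $c$, then $\Pr[F-\mathbb EF\ge u]\le e^{-2u^2/(rc^2)}$ for $u>0$. This is McDiarmid's inequality, and for sums it is Hoeffding's [10].

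## 3 Classical hardness for LO-QPR

### 3.1 A hard family of ground states

As in [1], we first exhibit Hamiltonians and an observable for which GLP is hard.

**Lemma 1.** *If PH does not collapse, there is a hard family of Ising Hamiltonians with $\mathcal M=Z_1$ and labels $\pm1$, for any tolerance $\epsilon<1$. After a Clifford change of basis, $\mathcal M$ can be any non-identity Pauli operator.*

Randomness does not help on a hard family, and neither does discarding a few inputs.

**Lemma 2.** *Fix a hard family and constants $k$ and $p>1/2$. For infinitely many $n$ the following holds. For every random model $h$ of size at most $n^k$ and every set $E$ of at most $n^k$ parameters, some $x\in\mathcal X_n\setminus E$ satisfies*
$$\Pr[h\text{ is right at }x]\le p .$$

### 3.2 Classical hardness results

**Theorem 1.** *Assume that PH does not collapse and take the family of Lemma 1, or take any other hard family. Let $\mathcal S$ be any training data of size $N=\mathrm{poly}(n)$, and prescribe any $M=\mathrm{poly}(n)$. Then there are infinitely many sizes $n$, each with a testing set $\mathcal T$ of $M$ distinct points outside $\mathcal S$, such that every classical learner $A$ satisfies*
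$$\Pr\big[A\text{ is right on at least }8/9\text{ of }\mathcal T\big]\le C_A\cdot0.91^{M}$$
*at all these sizes. The constant $C_A$ does not depend on $n$.*

Taking $M$ to be a growing polynomial in $N$ gives [1, Theorem 1]. The testing sets and the sizes are the same for all learners. The learner may know the Hamiltonians and the observable, and the tolerance may be a constant. The proof is in Appendix B.3.

## 4 Quantum learning algorithm

We now turn to [1, Theorem 3]. In this section the $N$ training pairs and $M$ held-out pairs are independent copies of $(a,b)$, with $b\in[0,1]$. Put $f(a)=\mathbb E[b\mid a]$ and $\sigma^2=\mathbb E(b-f(a))^2$. The risk and the training error, in excess of the label noise, are
$$R(h)=\mathbb E(h(a)-f(a))^2,\qquad \hat R(h)=\frac1N\sum_i(h(a_i)-b_i)^2-\sigma^2 .$$
For exact labels $\sigma=0$.

The quantum kernel is $Q(a,x)=|\langle\psi(a)|\psi(x)\rangle|^2$. A SWAP test has outcome $\pm1$ with mean $Q(a,x)$. Let $\hat Q(a,x)$ be the average of $\lceil N^{5/2}\rceil$ independent tests. The Quantum Kernel Alphatron [1, 11] starts from $\alpha^1=0$ and iterates
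$$\hat h^t(x)=\sum_i\alpha_i^t\,\hat Q(a_i,x),\qquad \alpha_i^{t+1}=\alpha_i^t+\frac{b_i-\hat h^t(a_i)}{N}.$$
It returns the iterate $\hat h^r$, $r\le T$, with the least squared error on the held-out pairs.

**Theorem 2.** *Suppose $f(a)=\langle\psi(a)|W_*|\psi(a)\rangle+g(a)$, where $W_*$ is Hermitian, $\operatorname{Tr}W_*^2\le B$ and $\mathbb Eg^2\le\varepsilon_g$. Let $\delta\in(0,1)$, $\eta=\sqrt{\log(2/\delta)/N}\le1$, $T=\lceil1/\eta\rceil$ and $N\le M=\mathcal O(N\log(2T/\delta))$. With probability at least $1-\delta$, both $R(\hat h^r)$ and $|\hat R(\hat h^r)|$ are $\mathcal O(\Lambda)$, where*
$$\Lambda=\varepsilon_g+(1+B)\eta .$$

Ref. [1] takes $W_*=\sum_i\alpha_i|\psi(a_i)\rangle\langle\psi(a_i)|$ and $|g|\le G$, with $G=\Omega(1)$ in its proof. Its resulting bound on both errors is $\mathcal O(\sqrt{\varepsilon_g}+G\sqrt\eta+B\eta)$. Theorem 2 implies this bound, because we may assume $\varepsilon_g\le1$ (otherwise take $W_*=0$). The intermediate inequality $R\le\hat R+\mathcal O(\eta)$ of [1] is obtained here with $\Lambda$ in place of $\eta$.

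## 5 The Power of Learning Algorithms

Since Theorem 1 holds for every hard family, it also covers the other kinds of ground states discussed in [1].

(1) *The states of the sampling conjecture.* Conjecture 1 of [1] posits ground states for which it is #P-hard to approximate $|\langle j|\psi(x)\rangle|^2$ to within $\epsilon_c/2^n$, where $\epsilon_c=1/\mathrm{poly}(n)$. Take the parameter $(x,j)$, the Hamiltonian $X^jH(x)X^j$ and the observable $2^n|0^n\rangle\langle0^n|$. The label is then $2^n|\langle j|\psi(x)\rangle|^2$. Under the conjecture, this family is hard with tolerance $\epsilon_c$ unless $\mathrm{NP}\subseteq\mathrm P^{\#\mathrm P}\subseteq\mathrm{P/poly}$.

(2) *States that a quantum computer can prepare from $x$.* Suppose $\mathrm{BQP}\not\subseteq\mathrm{P/poly}$, as in [4], and take a language witnessing this. Decide it by circuits $U_L\cdots U_1$ whose last gate copies the answer to a previously untouched qubit, numbered 1. For an input $z$, Kitaev's construction without the output term [12] gives a 5-local Hamiltonian whose unique ground state is
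$$(L+1)^{-1/2}\sum_{t=0}^L U_t\cdots U_1|z,0\rangle\otimes|1^t0^{L-t}\rangle .$$
This state is efficiently preparable. It has $\langle Z_1\rangle=1-2p_{\rm acc}/(L+1)$, where the acceptance probability $p_{\rm acc}$ is at least $2/3$ or at most $1/3$. The family is therefore hard with $\epsilon=1/(4L+4)$. Theorem 1 applies, while a quantum computer predicts every label.

(3) *What is not claimed.* The ground states of Lemma 1 have depth-one circuits, but finding them is NP-hard. Thus Lemma 1, like the statement of [1, Theorem 1], limits classical learners without itself giving a quantum advantage. Hardness for labels that a quantum computer can estimate from $x$, as in (2), implies $\mathrm{PromiseBPP}\ne\mathrm{PromiseBQP}$. We know no derivation of that from the assumptions of [1]. Also, as in [1], the testing set is only shown to exist and is chosen after the training data.

## 6 Conclusion

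The classical hardness theorem for LO-QPR follows from worst-case hardness and a greedy choice of testing points, with no sampling conjecture. The construction ignores the physics of the family. It would be interesting to know for which physically motivated families such testing sets can be found efficiently.

## Appendix A: Comparison to related works

The table compares the two proofs of the hardness theorem.

| Key properties | This paper | Ref. [1] |
|---|---|---|
| Assumptions | PH does not collapse | The same, and a sampling conjecture |
| Worst-case step | Independent set | Hiding, Fourier inversion, Stockmeyer counting |
| Testing set | Greedy choice | Taylor truncation, path sums, polynomial fitting, variational continuation |
| Tolerance | Any $\epsilon<1$ | $1/\mathrm{poly}(n)$ |
| Success probability | Exponentially small in $M$ | Not quantified |

The counting step in [1] is applied to a signed sum whose terms are known only to additive error $1/\mathrm{poly}(n)$. We could not verify that step, and we use no lemma of [1].

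**Hardness of ground state properties.** Huang et al. [2, Proposition 1] proved NP-hardness of predicting one-body observables without training data, even for gapped two-dimensional systems. Lemma 1 is an easier statement of that kind and uses the standard Ising encoding of independent sets [13]. Gyurik and Dunjko [3] obtain learning separations from average-case assumptions. Molteni, Gyurik and Dunjko [4] use the worst-case assumption and the history states of Sec. 5 (2), together with the boosting theorem [14]. These learning separations concern training and testing data from a common distribution, and do not state a fixed small testing set.

**Small hard sets.** The closest argument is that of Lipton and Young [5, Theorem 6]. They construct a multiset of inputs on which all circuits of a given size often err, using the minimax theorem, sampling for both players, and a union bound over circuits. Lemma 2 is their circuit-sampling step, which goes back to Adleman [6], with a median in place of a majority. Their multiset has to grow with the circuit size, so their theorem does not give one polynomial $M$ for all learners.

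Our greedy step replaces the minimax theorem, the second sampling and the count of circuits. It also yields distinct points and any prescribed $M$. Exponential weights are a standard device, and Young [7] gave greedy constructions of sparse strategies for games. The weights $2^{-i}$ on algorithms are in the spirit of universal distributions [15].

**Kernel methods.** The proof of [1, Theorem 3] invokes the theorem of Goel and Klivans [11] and a generalization bound, and then adds a perturbation analysis. Approximate kernels are also treated in [16]. Appendix B.4 keeps the potential $\|W_t-W_*\|^2$ of [11] but invokes neither result. It uses concentration of the empirical covariance instead, as in analyses of early stopping [17].

## Appendix B: Proof of theorems

### B.1 Proof of Lemma 1

Let $G$ be a graph on $\{2,\dots,n\}$ and let $\kappa\in\{1,\dots,n\}$. Add a vertex $1$ adjacent to all the others. With $q_v=(I-Z_v)/2$, set
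$$H=n\sum_{\text{edges }uv}q_uq_v-\sum_{v=1}^n w_vq_v,\qquad w_1=\kappa-\tfrac12,\qquad w_v=1+2^{-v}\quad(v\ge2).$$
The parameter $x$ is the list of Pauli coefficients of $H$. It is computable from $(G,\kappa)$ in polynomial time.

The Hamiltonian is diagonal, and its basis states are sets of vertices. Since every $w_v<n$, deleting an endpoint of an edge inside the set lowers the energy. So the minimum is attained exactly at the independent sets of maximum weight.

The independent sets are $\{1\}$, of weight $\kappa-\frac12$, and the independent sets $J$ of $G$, of weight in $[\,|J|,|J|+\frac12)$. These weights have distinct fractional parts, so the ground state is unique. It differs from $\{1\}$ exactly when some $|J|\ge\kappa$.

Hence $y(x)=+1$ if $G$ has an independent set of size $\kappa$, and $y(x)=-1$ otherwise. Polynomial-size models with error less than $1$ would give $\mathrm{NP}\subseteq\mathrm{P/poly}$ and collapse PH.

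For another Pauli observable $P\ne I$, choose a Clifford unitary $C$ with $CZ_1C^\dagger=P$ and use $CHC^\dagger$. The labels are unchanged. ∎

### B.2 Proof of Lemma 2

Suppose not. Then for all large $n$ there are $h$ and $E$ such that $h$ is right with probability greater than $p$ at every $x\in\mathcal X_n\setminus E$.

Draw $r$ independent copies of $h$, where $r$ is the least odd integer above $\ell/(p-\frac12)^2$. By Hoeffding's inequality, for each such $x$, the probability that at most half of the copies are right is less than $2^{-\ell}$. So some fixed choice of copies has a right majority at all these $x$, and its median is right there too.

Adding a lookup table for $E$ gives a polynomial-size model that is right on all of $\mathcal X_n$. This contradicts hardness. ∎

### B.3 Proof of Theorem 1

List the learners as $A_1,A_2,\dots$. For each $j$, choose $k$ so that, for all $n\ge2$, the number $n^k$ bounds both $N+M$ and the sizes of the models $h_t$ of $A_1,\dots,A_j$. Then choose a size $n=n_j>n_{j-1}$ given by Lemma 2 for this $k$ and $p=2/3$.

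A *run* consists of an index $i\le j$, drawn with probability proportional to $2^{-i}$, together with all the coins of $A_i$. Let $s_t$ be the number of right answers that the run gives on $x_1,\dots,x_t$, with $s_0=0$.

Suppose $x_1,\dots,x_{t-1}$ have been chosen. Then the run determines both $s_{t-1}$ and the model $h_t$. Let $\Pr_t$ be the distribution of runs reweighted in proportion to $2^{s_{t-1}}$. Apply Lemma 2 to $h_t$ under $\Pr_t$, with $E$ consisting of the training inputs and $x_1,\dots,x_{t-1}$. Let $x_t$ be the point it provides. Then
$$\mathbb E\,2^{s_t}=\mathbb E\,2^{s_{t-1}}\cdot\big(1+\Pr\nolimits_t[h_t\text{ is right at }x_t]\big)\le\tfrac53\,\mathbb E\,2^{s_{t-1}} .$$
After $M$ steps, Markov's inequality gives
$$\Pr\big[s_M\ge\tfrac89M\big]\le\Big(\frac{5/3}{2^{8/9}}\Big)^M\le0.91^M .$$

Each index $i\le j$ is drawn with probability at least $2^{-i}$. So $A_i$ succeeds with probability at most $2^i\cdot0.91^M$ at every size $n_j$ with $j\ge i$. Enlarging the constant covers the finitely many $j<i$. ∎

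*Note.* The same argument gives three variants.

- The threshold $8/9$ can be any constant $\theta>1/2$. Take $p\in(1/2,\theta)$ and replace the base $2$ by a number $\lambda>1$ so close to $1$ that $1+p(\lambda-1)<\lambda^\theta$. For labels $\pm1$ this is optimal, since one of the two constant predictions gets half of them right.
- If $\mathcal S$ is drawn afresh by an efficient classical sampler, count the sampler's coins as part of the run and omit the training inputs from $E$. The testing set then does not depend on the draw.
- Hardness persists for learners that read all testing points before answering. Add to the Ising family the multiples $2x,\dots,Mx$ of each $x$, which have the same label. The median of the answers on $\{x,2x,\dots,Mx\}$ is a random model for $y(x)$, and it is right whenever the learner succeeds. By Lemma 2, for infinitely many $n$ some such set has success probability at most $0.51$. Visiting every learner infinitely often, each time with a new $n$, gives one sequence of testing sets that defeats each learner infinitely often.

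### B.4 Proof of Theorem 2

Work with Hermitian matrices and the inner product $\langle V,W\rangle=\operatorname{Tr}VW$. Then $\phi(a)=|\psi(a)\rangle\langle\psi(a)|$ is a unit vector and $Q(a,x)=\langle\phi(a),\phi(x)\rangle$. Put
$$W_t=\sum_i\alpha_i^t\phi(a_i),\qquad h^t=\langle W_t,\phi\rangle,\qquad h^*=\langle W_*,\phi\rangle,\qquad D_t=\|W_t-W_*\|^2 .$$
Note that $R(h^*)\le\varepsilon_g$ and $1/\eta\le T\le2/\eta$.

*Sampling errors.* Consider the mean of at least $N$ i.i.d. vectors of norm at most $1$. Its expected distance from its expectation is at most $N^{-1/2}$, by a second moment computation. By McDiarmid's inequality, the distance is $\mathcal O(\eta)$ with probability at least $1-\delta/12$. Apply this to $\phi\otimes\phi$, $b\phi$ and $b^2$ on both samples.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ all $N(N+M)$ kernel estimates have error at most
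$$\epsilon_Q=\mathcal O\big(N^{-5/4}\sqrt{\log(2N/\delta)}\big)=\mathcal O(\eta^2).$$
Assume all these events. From now on, expectations are over a fresh pair $(a,b)$.

*Kernel errors.* The Gram matrix $\mathcal Q$ of the training states is positive semidefinite with trace $N$, so $\|I-\mathcal Q/N\|_{\rm op}\le1$. The update rule therefore gives
$$\|\alpha^{t+1}\|_2\le(1+\epsilon_Q)\|\alpha^t\|_2+N^{-1/2}.$$
For $t\le T$, it follows that $\|\alpha^t\|_2=\mathcal O(T/\sqrt N)=\mathcal O(1)$ and $\|\alpha^t\|_1=\mathcal O(T)$. Hence, at every point of both samples,
$$|\hat h^t-h^t|\le\epsilon_Q\|\alpha^t\|_1=\mathcal O(\eta).\tag{1}$$

*Descent.* Let $\Gamma_t=\mathbb E[(h^t-f)\phi]$. By (1) and the concentration of $\phi\otimes\phi$ and $b\phi$,
$$W_{t+1}=W_t-\Gamma_t+e_t,\qquad\|e_t\|=\mathcal O(\eta)(1+\|W_t\|).$$
We have $\|\Gamma_t\|^2\le R(h^t)$. Also $R(h^t)\le2\mathbb E(h^t-h^*)^2+2R(h^*)$, so
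$$2\langle\Gamma_t,W_t-W_*\rangle=R(h^t)+\mathbb E(h^t-h^*)^2-R(h^*)\ge\tfrac32R(h^t)-2\varepsilon_g .$$
Thus $\|W_t-\Gamma_t-W_*\|^2\le D_t-\frac12R(h^t)+2\varepsilon_g$.

Now use $\|u+e\|^2\le(1+\eta)\|u\|^2+(1+1/\eta)\|e\|^2$ and $(1+\|W_t\|)^2=\mathcal O(1+B+D_t)$ to get
$$D_{t+1}+\tfrac12R(h^t)\le(1+\mathcal O(\eta))D_t+\mathcal O(\Lambda).\tag{2}$$
Since $D_1\le B\le\Lambda/\eta$, iterating (2) gives $D_t=\mathcal O(\Lambda/\eta)$ for all $t\le T$. The right side of (2) is then $D_t+\mathcal O(\Lambda)$. Summing over $t$ yields
$$\min_{t\le T}R(h^t)=\mathcal O(\Lambda).$$

*Selection.* Expand the square and use (1). On either sample, the mean of $(\hat h^t-b)^2$ differs from $R(h^t)+\sigma^2$ by
$$\mathcal O(\eta)(1+\|W_t\|)^2=\mathcal O(\Lambda).$$
On the held-out sample, this shows that the selected index has $R(h^r)=\mathcal O(\Lambda)$. On the training sample, it then gives $|\hat R(\hat h^r)|=\mathcal O(\Lambda)$.

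Finally, at a fresh point $\hat h^r$ is an unbiased estimate of $h^r$, with variance at most $\|\alpha^r\|_2^2N^{-5/2}=\mathcal O(\eta)$. So $R(\hat h^r)=\mathcal O(\Lambda)$, including the measurement noise at prediction time. ∎

## References

[1] Y. Wu, B. Wu, J. B. Wang and X. Yuan, Quantum phase recognition via quantum kernel methods, *Quantum* 7, 981 (2023); arXiv:2111.07553.

[2] H.-Y. Huang, R. Kueng, G. Torlai, V. V. Albert and J. Preskill, Provably efficient machine learning for quantum many-body problems, *Science* 377, eabk3333 (2022).

[3] C. Gyurik and V. Dunjko, Exponential separations between classical and quantum learners, arXiv:2306.16028.

[4] R. Molteni, C. Gyurik and V. Dunjko, Exponential quantum advantages in learning quantum observables from classical data, arXiv:2405.02027.

[5] R. J. Lipton and N. E. Young, Simple strategies for large zero-sum games with applications to complexity theory, STOC 1994; arXiv:cs/0205035.

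[6] L. Adleman, Two theorems on random polynomial time, FOCS 1978.

[7] N. E. Young, Greedy algorithms by derandomizing unknown distributions, Technical Report 1087, Cornell University (1994).

[8] R. M. Karp, Reducibility among combinatorial problems, in *Complexity of Computer Computations* (1972).

[9] R. M. Karp and R. J. Lipton, Some connections between nonuniform and uniform complexity classes, STOC 1980.

[10] C. McDiarmid, On the method of bounded differences, in *Surveys in Combinatorics* (1989); W. Hoeffding, *J. Amer. Statist. Assoc.* 58, 13 (1963).

[11] S. Goel and A. Klivans, Learning neural networks with two nonlinear layers in polynomial time, COLT 2019.

[12] D. Aharonov, W. van Dam, J. Kempe, Z. Landau, S. Lloyd and O. Regev, Adiabatic quantum computation is equivalent to standard quantum computation, *SIAM J. Comput.* 37, 166 (2007).

[13] A. Lucas, Ising formulations of many NP problems, *Front. Phys.* 2, 5 (2014).

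[14] R. E. Schapire, The strength of weak learnability, *Machine Learning* 5, 197 (1990).

[15] M. Li and P. Vitányi, A theory of learning simple concepts under simple distributions and average case complexity for the universal distribution, FOCS 1989.

[16] S. Yang, N. Guo, M. Santha and P. Rebentrost, Quantum Alphatron: quantum advantage for learning with kernels and noise, arXiv:2108.11670.

[17] Y. Yao, L. Rosasco and A. Caponnetto, On early stopping in gradient descent learning, *Constr. Approx.* 26, 289 (2007).
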